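\documentclass[preprint,3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Locally Coherent Imprecise Copulas and the Limits of Finite Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inequalities that define an imprecise copula hold for the envelopes of every set of copulas, but they do not guarantee a copula between the two bounds. In this paper, we show that this cannot be repaired by adding finitely many axioms valid for all envelopes, whether these are arbitrary conditions on a bounded number of points or first-order sentences over the real numbers. For every large $n$, we construct a dual pair of $n\times n$ Alternating Sign Matrices that does not avoid sure loss, although it agrees with a coherent dual pair on every subgrid with at most a fixed positive proportion of the rows and columns. We also determine what finite axioms do achieve. The strongest valid conditions on $k\times k$ subgrids leave a worst-case uniform gap of exact order $1/k$ between the interval of bounds and the set of copulas. In each fixed dimension $d$, the valid conditions on only $k$ points already bring a pair within $O((\log k)^{d-1/2}/k)$ of a coherent one, which is optimal up to the logarithmic factor.
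\end{abstract}

\begin{keyword}
Imprecise copulas, Coherence, Sure loss, Duality, Alternating Sign Matrices, Axiomatization.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When the dependence between random variables is only partly known, a single copula has to be replaced by a set of copulas. Such a set is commonly summarized by its \textit{envelopes}, i.e., its point-wise infimum $P$ and supremum $Q$. This is the point of view of probability boxes in the theory of imprecise probability \cite{PVMM,Walley}, and it underlies the imprecise versions of Sklar's Theorem \cite{MMPV,FullSklar}. A pair $(P,Q)$ that arises in this way is called \textit{coherent}. The least one asks of a pair of bounds is that it \textit{avoids sure loss}, which here means that some copula lies between them.

\smallskip
Both properties refer to the copulas between the bounds, and one would like to recognize them from the bounds alone. To this end, Montes, Miranda, Pelessoni and Vicig \cite{MMPV} define an \textit{imprecise copula} by boundary conditions and four inequalities on the corners of a rectangle. Every coherent pair satisfies these axioms, and they ask about the converse. Omladi\v{c} and Stopar \cite[Example 18]{FinalS} show that an imprecise copula may contain no copula at all, and they question whether the definition serves its intended purpose. They also give exact criteria for both properties \cite[Thms. 17 and 19]{FinalS}, but these involve unions of arbitrarily many rectangles.

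\smallskip
A natural additional axiom comes from the defect transformations of Dibala et al. \cite{DSMK}. Their iteration shrinks any imprecise copula to a \textit{self-dual} one, also called a \textit{dual pair} \cite[Prop. 10]{FinalS}. Ko\v{s}ir and Perrone \cite{KP} study the discrete dual pairs given by Alternating Sign Matrices (ASM). The families they construct are coherent, and they ask whether a dual pair of ASM can fail to avoid sure loss. Ko\v{s}ir, Perrone and Stopar \cite[Prop. 7.2]{KPS} show that this happens in every size $n\geq 17$. Each of the counterexamples in \cite{KPS,FinalS} refutes one particular list of axioms. They leave open whether a longer list would work, and how much is gained by lengthening the list.

\smallskip
In this paper, we answer both questions for two broad classes of axioms. Call an axiom \textit{sound} if every coherent pair satisfies it. We first allow completely arbitrary conditions on $k\times k$ subgrids, so that the usual axioms have $k=2$. For every large $n$, we construct a dual pair of $n\times n$ ASM that satisfies all sound conditions of this kind, with $k$ proportional to $n$, and does not avoid sure loss. On the unit square, every copula violates the resulting bounds by at least a constant multiple of $1/k$. This order is exact: up to a constant factor, no sound conditions on $k\times k$ subgrids do better than a coherence test on one equally spaced grid. In the positive direction, we show that sound conditions on $k$ points, rather than $k^2$, achieve the same accuracy up to a logarithmic factor, and that this remains true in every fixed dimension. Finally, we allow first-order axioms over the real numbers, with any pattern of quantifiers. Self-duality is an axiom of this form. We prove that every first-order axiom satisfied by all coherent dual pairs is also satisfied by a dual pair that does not avoid sure loss, both for ASM and on the full domain.

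\smallskip
Our construction glues two tilted squares along a side. Its starting point is the shape of the dense dual pairs of \cite[Sect. 4]{KP}, which are the envelopes of two permutation matrices supported on the boundary of a tilted rectangle. The other ideas we borrow come from outside copula theory. Locally solvable but inconsistent systems on expander graphs are a standard tool in proof complexity \cite{BW,Urquhart}. The positive result combines Nikolov's discrepancy bound \cite{Nikolov} with the classical halving argument (see \cite{ABN}). The use of circuit lower bounds against first-order formulas over the reals is familiar from the theory of constraint databases \cite{BL}.

\smallskip
We proceed as follows. Section~\ref{sec:prelim} fixes the notation and introduces local coherence. In Section~\ref{sec:construction} we associate a dual pair with a bipartite graph whose vertices carry charges, and we show that the total charge decides between coherence and sure loss. Section~\ref{sec:finite} contains the lower and upper bounds for axioms of finite order, and Section~\ref{sec:FO} treats first-order axioms. We end with some open questions.

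\section{Imprecise copulas, dual pairs, and local coherence}
\label{sec:prelim}

In this section, we recall the notions we need and make precise what we mean by an axiom of finite order. For background on copulas we refer to \cite{DS}. We use throughout that the $d$-variate copulas are $1$-Lipschitz for the $\ell^1$ distance and form a convex set that is compact in the uniform norm.

\subsection{Imprecise copulas and duality}

Let $I$ be $[0,1]$, $[0,n]$ or $L_n=\{0,1,\ldots,n\}$. The volume of a rectangle $R=[x,x']\times[y,y']$ with corners in $I^2$ with respect to a function $C$ on $I^2$ is
\[
V_C(R)=C(x,y)+C(x',y')-C(x,y')-C(x',y).
\]
We call $C$ a \textit{copula} if it equals $\min\{x,y\}$ on the boundary of the square and all volumes are nonnegative. The domain $[0,n]^2$ differs from the unit square only by the rescaling $C(nx,ny)/n$. For $I=L_n$ we add the adjective \textit{discrete}.

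\begin{definition}
A pair $(P,Q)$ of functions on $I^2$ is an \emph{imprecise copula} if the following hold.
\begin{enumerate}
\item[(IC1)] Both functions equal $\min\{x,y\}$ on the boundary of the square.
\item[(IC2)] Whenever $x\leq x'$ and $y\leq y'$,
\begin{align*}
Q(x,y)+P(x',y')-P(x,y')-P(x',y)&\geq 0,\\
P(x,y)+Q(x',y')-P(x,y')-P(x',y)&\geq 0,\\
Q(x,y)+Q(x',y')-Q(x,y')-P(x',y)&\geq 0,\\
Q(x,y)+Q(x',y')-P(x,y')-Q(x',y)&\geq 0.
\end{align*}
\end{enumerate}
A pair \emph{avoids sure loss} if $P\leq C\leq Q$ for some copula $C$. It is \emph{coherent} if $P$ and $Q$ are the point-wise infimum and supremum of a nonempty set of copulas.
\end{definition}

Every coherent pair is an imprecise copula, and the bounds of an imprecise copula are quasi-copulas \cite{MMPV}. The integer-valued quasi-copulas on $L_n^2$ are exactly the corner sum matrices of the $n\times n$ ASM, the entries of the ASM being the volumes of the unit squares (see \cite[Sect. 2.1]{KP}).

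The \textit{main} and the \textit{opposite} defect transformations of \cite{DSMK} can be written as
\begin{align*}
P_M(x,y)&=\sup\{P(x,y')+P(x',y)-P(x',y');\ (x'-x)(y'-y)\geq 0\},\\
Q_O(x,y)&=\inf\{Q(x,y')+Q(x',y)-Q(x',y');\ (x'-x)(y'-y)\leq 0\},
\end{align*}
where $(x',y')$ ranges over $I^2$. Thus $P\leq P_M$ and $Q_O\leq Q$, while (IC2) says that $P_M\leq Q$ and $P\leq Q_O$.

\begin{definition}
An imprecise copula $(P,Q)$ is a \emph{dual pair} if $P_M=Q$ and $Q_O=P$. A \emph{dual pair of $n\times n$ ASM} is an integer-valued dual pair on $L_n^2$.
\end{definition}

\subsection{Axioms of finite order}

An \textit{axiom of order $k$} is a statement of the form
\[
\Big((x_i)_i,\,(y_j)_j,\,\big(P(x_i,y_j)\big)_{i,j},\,\big(Q(x_i,y_j)\big)_{i,j}\Big)\in\Omega
\qquad\text{for all } x_1,\ldots,x_k,y_1,\ldots,y_k\in I,
\]
where $\Omega$ is an arbitrary set. It is \textit{sound} if it holds for all coherent pairs. Conditions (IC1) and (IC2) are sound axioms of order $2$. There is a strongest sound axiom of each order, obtained by taking for $\Omega$ the set of all tuples that come from coherent pairs. We give it a name, and we do so in every dimension. For functions on $[0,1]^d$, coherence and avoidance of sure loss are defined as above, with $d$-variate copulas.

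\begin{definition}
A pair $(P,Q)$ is \emph{coherent on a set $S$} if it agrees on $S$ with some coherent pair. It is \emph{$k$-coherent} if it is coherent on every subgrid $X_1\times\cdots\times X_d$ with $|X_i|\leq k$ for all $i$. It is \emph{$k$-point coherent} if it is coherent on every set of at most $k$ points.
\end{definition}

So a bivariate pair is $k$-coherent if and only if it satisfies all sound axioms of order $k$. Clearly, a $k$-coherent pair is $k$-point coherent. We measure the failure of the two global properties by
\begin{align*}
\lambda(P,Q)&=\min\{\varepsilon\geq 0;\ P-\varepsilon\leq C\leq Q+\varepsilon\text{ for some copula }C\},\\
\delta(P,Q)&=\inf\big\{\max\{\|P-P'\|_\infty,\|Q-Q'\|_\infty\};\ (P',Q')\text{ is coherent}\big\}.
\end{align*}
We have $\lambda\leq\delta$, and a pair avoids sure loss exactly when $\lambda=0$.

\section{Dual pairs constructed from bipartite graphs}
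\label{sec:construction}

We now construct the family of dual pairs behind all our negative results. We first define a copula for every flow on a bipartite graph. We then take envelopes over the flows that satisfy the conservation equations on one side of the graph, using the two sides in two different regions of the square. We make no attempt to optimize the constants.

\subsection{Flows on an expander}

\begin{lemma}
\label{lem:graph}
For every sufficiently large $m$ there is a simple $36$-regular bipartite graph, with parts $N_1$ and $N_2$ of size $m$ and edge set $E$, that has the following property. Suppose that the numbers $c_v\in[-2,2]$ have the same sum over $N_1$ as over $N_2$, and consider the equations
\begin{equation}
\label{eq:vertex}
\sum_{e\ni v}z_e=c_v,\qquad v\in N_1\cup N_2.
\end{equation}
Let $Z$ consist of at most two vertices from the same part. Then any values $z_e\in[-1,1]$ on the edges at $Z$ that satisfy \eqref{eq:vertex} for $v\in Z$ extend to a solution of \eqref{eq:vertex} in $[-1,1]^E$.
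\end{lemma}

\begin{proof}
By Friedman's theorem \cite{Bordenave,Friedman}, for each $\eta>0$ and all large $m$ there is a simple $36$-regular graph on $m$ vertices whose eigenvalues, apart from the largest one, have absolute value at most $2\sqrt{35}+\eta$. We choose $\eta$ so that this bound is $12$ and take the bipartite double cover. Let $W$ be a set of at most $m$ vertices of the cover, with $w_i$ vertices in $N_i$. By the expander mixing lemma \cite{HLW}, the number of edges inside $W$ is at most
\[
\frac{36w_1w_2}{m}+12\sqrt{w_1w_2}\leq 9|W|+6|W|.
\]
Hence at least $36|W|-30|W|=6|W|$ edges leave $W$.

Delete $Z$, and for each remaining vertex $v$ let $c'_v$ be $c_v$ minus the prescribed values on the edges from $v$ to $Z$. Then $|c'_v|\leq 4$. Put $b_v=c'_v$ on $N_1\setminus Z$ and $b_v=-c'_v$ on $N_2\setminus Z$. These numbers sum to zero, because \eqref{eq:vertex} holds on $Z$. If $z_e$ is read as a signed flow from $N_1$ to $N_2$, we need a flow with supplies $b_v$ in which each edge has capacity $1$ in either direction. By Gale's theorem \cite{Gale}, such a flow exists if, for every set $W$ of remaining vertices, $|\sum_{v\in W}b_v|$ is at most the number of remaining edges that leave $W$. Neither quantity changes under complementation, so we may assume $|W|\leq m$. The first is then at most $4|W|$, and the second is at least $6|W|-2|W|$.
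\end{proof}

For the rest of this section, we fix a large even $m\geq 8$ and such a graph. For $i=1,2$, let $S_i$ be the metric tree that consists of $m$ \textit{legs} of length $36$, one for each $v\in N_i$, joined at a root $o$. We divide the leg of $v$ into unit segments and label them, in any order, by the $36$ edges at $v$. Thus each edge labels exactly one segment of $S_1$ and one of $S_2$.

A \textit{flow} is a family $f=(f_e)_{e\in E}$ of $1$-Lipschitz functions on $[0,1]$ with $f_e(0)=0$. It determines continuous functions $F_i^f$ on $S_i$: we set $F_i^f(o)=0$ and let $F_i^f$ increase by $f_e(t)$ over the initial part of length $t$ of the segment labelled $e$, directed away from the root.

Next, we define two walks $\alpha_i:[0,T]\to S_i$, where $T=143|E|=5148m$. We divide $[0,T]$ into \textit{blocks} of $143$ unit \textit{steps}, one block for each edge $e=\{v_1,v_2\}$, where $v_i\in N_i$. During this block, $\alpha_i$ travels from the root to the tip of the leg of $v_i$ and back. In each step, a walk either rests or crosses one segment at unit speed. First $\alpha_1$, and then $\alpha_2$, advances to the beginning of its segment labelled $e$. The two walks cross these segments simultaneously, in a \textit{joint step}. Then $\alpha_1$, and afterwards $\alpha_2$, completes its trip. This takes $72+72-1=143$ steps. A step in which only $\alpha_i$ moves is of \textit{type $i$}.

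We write $u_i^f=F_i^f\circ\alpha_i$. These functions are $1$-Lipschitz, $u_2^f$ is constant on each step of type $1$, $u_1^f$ is constant on each step of type $2$, and $u_1^f-u_2^f$ is constant on each joint step.

\subsection{The copula of a flow}

Fix an integer $n\geq 6T$. Let $\tau(x)\in[0,T]$ be the distance from $x$ to $2T\mathbb{Z}$, and consider the two tilted squares
\[
\Delta_1=\{|x-2T|+|y-4T|\leq 2T\},\qquad \Delta_2=\{|x-4T|+|y-2T|\leq 2T\}
\]
in $[0,n]^2$, shown in Figure~\ref{fig:diamonds}. They have one \textit{common} side. Each also has a \textit{far} side, parallel to the common one, and two \textit{lateral} sides. On all seven sides we have $\tau(x)=\tau(y)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75]
\fill[black!7] (0,4)--(2,6)--(4,4)--(2,2)--cycle;
\fill[black!16] (2,2)--(4,4)--(6,2)--(4,0)--cycle;
\draw[black!50] (0,0) rectangle (6,6);
\draw[thick] (0,4)--(2,6)--(6,2)--(4,0)--cycle;
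\draw[thick,dashed] (2,2)--(4,4);
\node at (2,4) {$\Delta_1$};
\node at (4,2) {$\Delta_2$};
\node[below left] at (0,0) {\scriptsize $0$};
\foreach \a in {2,4,6}{
\node[below] at (\a,0) {\scriptsize $\a T$};
\node[left] at (0,\a) {\scriptsize $\a T$};}
\end{tikzpicture}
\caption{The regions $\Delta_1$ and $\Delta_2$, with $x$ on the horizontal axis. The common side, drawn dashed, carries no mass at the joint steps.}
\label{fig:diamonds}
\end{figure}

We spread mass over the seven sides. Its density with respect to $x$, or equivalently $y$, depends on the step that contains $\tau(x)=\tau(y)$ as follows:
\[
\begin{array}{l|ccccc}
 & \text{far, }\Delta_1 & \text{lateral, }\Delta_1 & \text{common} & \text{lateral, }\Delta_2 & \text{far, }\Delta_2\\ \hline
\text{type }1 & 1/2 & 1/2 & 1/2 & 0 & 1\\
\text{joint} & 1/2 & 1/2 & 0 & 1/2 & 1/2\\
\text{type }2 & 1 & 0 & 1/2 & 1/2 & 1/2
\end{array}
\]
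We also put density $1$ on the diagonal from $(6T,6T)$ to $(n,n)$. Apart from finitely many exceptions, a horizontal or vertical line through $[0,6T]^2$ meets either the far side and one lateral side of the same $\Delta_i$, or the common side and one lateral side of each $\Delta_i$. In both cases the densities add up to $1$. Hence the distribution function $K$ of this mass is a copula on $[0,n]^2$. A rectangle contained in $\Delta_i$ meets the sides in finitely many points, so its $K$-volume is zero.

For a flow $f$, we define $C_f=K+H_f$, where
\begin{equation}
\label{eq:Hf}
H_f(x,y)=\begin{cases}
\frac12\big(u_i^f(\tau(x))-u_i^f(\tau(y))\big), & (x,y)\in\Delta_i,\ i=1,2,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
The function $H_f$ vanishes on the seven sides, so it is well defined and Lipschitz.

\begin{lemma}
\label{lem:Cf}
For every flow $f$, the function $C_f$ is a copula on $[0,n]^2$. If each $f_e$ is one of the functions $t\mapsto\pm t$, then $C_f$ takes integer values on $L_n^2$.
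\end{lemma}

\begin{proof}
The boundary values of $C_f$ are those of $K$. Write $p_i=\frac12\big(1+(u_i^f\circ\tau)'(x)\big)\in[0,1]$, which is defined for almost every $x$. For $2T<x<4T$, the values of $\partial_xC_f(x,y)$ below $\Delta_2$, in $\Delta_2$, in $\Delta_1$, and above $\Delta_1$ are
\[
(0,0,p_1,1),\qquad (0,p_2,p_1,1),\qquad (0,p_2,1,1)
\]
when $\tau(x)$ lies in a step of type $1$, a joint step, and a step of type $2$, respectively. In the joint case $p_1=p_2$. For $x<2T$, the successive values are $(0,p_1,1)$, or $(0,0,1)$ for type $2$. For $4T<x<6T$ they are $(0,p_2,1)$, or $(0,1,1)$ for type $1$. For $x>6T$ they are $(0,1)$. So $\partial_xC_f$ is increasing in $y$, and integration in $x$ shows that all volumes are nonnegative.

If each $f_e$ is $\pm t$ and $y$ is an integer, then $\partial_xC_f(\cdot,y)$ is constantly $0$ or constantly $1$ between consecutive integers. This proves the second claim.
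\end{proof}

\begin{example}
Each step $[t-1,t]$ corresponds, through $\tau$, to six rows and six columns of the bistochastic matrix of $C_f$ on the grid. Put $p=\frac12(1+u_1^f(t)-u_1^f(t-1))$ and $q=1-p$. With rows indexed by $x$, the submatrices for a step of type $1$ and for a joint step are
\[
\begin{pmatrix}
0&0&0&p&q&0\\
0&0&q&0&0&p\\
0&0&p&0&0&q\\
0&0&0&q&p&0\\
1&0&0&0&0&0\\
0&1&0&0&0&0
\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}
0&0&0&p&q&0\\
0&0&q&0&0&p\\
0&p&0&0&0&q\\
q&0&0&0&p&0\\
p&0&0&q&0&0\\
0&q&p&0&0&0
\end{pmatrix}.
\]
In the first matrix, the variable mass runs around $\Delta_1$. In the second, it runs around $\Delta_1\cup\Delta_2$ and ties the two regions together.
\end{example}

\subsection{The envelopes form a dual pair}

A \textit{charge vector} $c$ assigns a value $c_v\in\{-2,2\}$ to each $v\in N_1$. We put $c_v=0$ for $v\in N_2$, and we call $c$ \textit{balanced} if $\sum_vc_v=0$. For $i=1,2$, let $\F_i$ be the compact nonempty set of flows with
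\[
\sum_{e\ni v}f_e(1)=c_v\qquad\text{for all }v\in N_i.
\]
We define
\begin{equation}
\label{eq:PQ}
P_c=\min_{f\in\F_i}C_f\quad\text{and}\quad Q_c=\max_{f\in\F_i}C_f\quad\text{on }\Delta_i,\ i=1,2,
\end{equation}
and $P_c=Q_c=K$ elsewhere. Both functions are continuous.

For $x\in[0,n]$, choose a block that contains $\tau(x)$ and let $v_i(x)\in N_i$ be the endpoints of its edge. Then $\alpha_i(\tau(x))$ lies on the leg of $v_i(x)$. The two diagonals cut each unit square of the grid into four triangles, which we call the \textit{grid triangles}.

\begin{lemma}
\label{lem:local}
The functions $P_c$ and $Q_c$ are affine on each grid triangle and take integer values on $L_n^2$. Their values at $(x,y)$ depend on $c$ only through the charges of $v_1(x)$ and $v_1(y)$.
\end{lemma}

\begin{proof}
The functions $F_i^f$ with $f\in\F_i$ are exactly the $1$-Lipschitz functions on $S_i$ that vanish at the root and equal $c_v$ at the tip of the leg of $v$. Put $\rho_i(\xi,\eta)=\max_{f\in\F_i}\big(F_i^f(\xi)-F_i^f(\eta)\big)$. If $\xi$ and $\eta$ lie on the leg of $v$, at distances $s$ and $t$ from the root, then
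\begin{equation}
\label{eq:rho}
\rho_i(\xi,\eta)=\min\big\{|s-t|,\ 36-|s-t|+\sgn(s-t)\,c_v\big\}.
\end{equation}
The two terms express the Lipschitz condition between the two points and on the rest of the leg. For points on different legs, $\rho_i(\xi,\eta)=\rho_i(\xi,o)+\rho_i(o,\eta)$. With $\xi=\alpha_i(\tau(x))$ and $\eta=\alpha_i(\tau(y))$, we have on $\Delta_i$
\[
P_c(x,y)=K(x,y)-\tfrac12\rho_i(\eta,\xi),\qquad Q_c(x,y)=K(x,y)+\tfrac12\rho_i(\xi,\eta).
\]
This gives the claim about the dependence on $c$.

On a unit square of the grid, $s$ and $t$ are affine functions of $x$ and of $y$, respectively, with slopes in $\{0,\pm1\}$ and integer intercepts. Since $c_v$ is even, the expression \eqref{eq:rho} breaks only at integer values of $s-t$. Moreover, the mass of $K$ is spread uniformly over diagonals of unit squares. Hence $P_c$ and $Q_c$ are affine on each grid triangle.

At a grid point, $C_f$ is an affine function of the numbers $f_e(1)$. A vertex of the polytope $\{z\in[-1,1]^{36};\ \sum_jz_j=c_v\}$ has at least $35$ coordinates equal to $\pm1$, and by parity so is the last one. Thus the extrema in \eqref{eq:PQ} are attained at flows with $f_e(t)=\pm t$, and they are integers by Lemma~\ref{lem:Cf}.
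\end{proof}

\begin{theorem}
\label{thm:dual}
The following statements hold on $[0,n]^2$, and also for the restrictions to $L_n^2$.
\begin{enumerate}
\item[(a)] If $c$ is balanced, then $(P_c,Q_c)$ is coherent.
\item[(b)] For every $c$ and every subgrid $X\times Y$ with $|X|,|Y|\leq m/4$, there is a balanced $c'$ such that $(P_c,Q_c)$ and $(P_{c'},Q_{c'})$ agree on $X\times Y$.
\item[(c)] For every $c$, the pair $(P_c,Q_c)$ is a dual pair. In particular, its restriction to $L_n^2$ is a dual pair of ASM.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $g\in\F_1\cap\F_2$, then $C_g$ is a copula with $P_c\leq C_g\leq Q_c$. Let $(x,y)\in\Delta_i$, and let $f\in\F_i$ attain the minimum or the maximum in \eqref{eq:PQ} at this point. The value $C_f(x,y)$ involves only the edges at $Z=\{v_i(x),v_i(y)\}$. Lemma~\ref{lem:graph} extends the numbers $f_e(1)$ on these edges to a solution $z$ of \eqref{eq:vertex}. Put $g_e=f_e$ on the edges at $Z$ and $g_e(t)=z_et$ on the others. Then $g\in\F_1\cap\F_2$ and $C_g(x,y)=C_f(x,y)$. Outside $\Delta_1\cup\Delta_2$, every such $C_g$ attains both bounds. So $P_c$ and $Q_c$ are the envelopes of $\{C_g;\ g\in\F_1\cap\F_2\}$, and this property passes to the restrictions.

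(b) By Lemma~\ref{lem:local}, the values on $X\times Y$ depend on at most $m/2$ charges. We keep these and choose the others so that exactly $m/2$ charges are positive.

(c) Since $m\geq 8$, parts (a) and (b) show that $(P,Q)=(P_c,Q_c)$ is $2$-coherent. It is therefore an imprecise copula, so $P\leq P_M\leq Q$ and $P\leq Q_O\leq Q$. Outside $\Delta_1\cup\Delta_2$ we have $P=Q$, and there is nothing more to prove.

Consider a point of $\Delta_i$. We move the origin to the center of $\Delta_i$, which does not affect $\tau$. We claim that the point $(x,y)$ is a corner of two rectangles in $\Delta_i$ whose opposite corners $(x',y')$ satisfy
\begin{equation}
\label{eq:mirror}
\tau(x')=\tau(y),\qquad\tau(y')=\tau(x),
\end{equation}
with $(x'-x)(y'-y)\geq0$ for one of them and $(x'-x)(y'-y)\leq0$ for the other. The claim is invariant under sign changes and the interchange of coordinates, so we may assume $|y|\leq x$. Then $\tau(y)=|y|\leq\min\{x,2T-x\}=\tau(x)$. We take $x'=|y|$ and $y'=\mp\tau(x)$. The sign conditions and \eqref{eq:mirror} hold, and both rectangles lie in $\Delta_i$ because $x+\tau(x)\leq 2T$. If $(x,y)$ is a grid point, then so are all the corners.

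For either rectangle and every flow $f$, Equations \eqref{eq:Hf} and \eqref{eq:mirror} give
\[
H_f(x,y')=H_f(x',y)=0,\qquad H_f(x',y')=-H_f(x,y).
\]
The $K$-volume of the rectangle is zero, and hence
\begin{align*}
P(x,y')+P(x',y)-P(x',y')&=K(x,y)+\max_{f\in\F_i}H_f(x,y)=Q(x,y),\\
Q(x,y')+Q(x',y)-Q(x',y')&=K(x,y)+\min_{f\in\F_i}H_f(x,y)=P(x,y).
\end{align*}
The first identity for the first rectangle gives $P_M\geq Q$. The second identity for the second rectangle gives $Q_O\leq P$.
\end{proof}

Both bounds are proper quasi-copulas, already on $L_n^2$. Indeed, \eqref{eq:rho} shows that they differ at some grid point, whereas the bounds of a dual pair coincide as soon as one of them is a copula.

\subsection{Unbalanced charges lead to sure loss}

If $c$ is not balanced, then $\F_1\cap\F_2$ is empty. We now show that the same counting obstruction applies to all copulas, and not only to those of the form $C_f$. It also survives a small relaxation of the bounds.

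\begin{theorem}
\label{thm:loss}
Suppose that $\varepsilon\geq0$ and that $C$ is a discrete copula with $P_c-\varepsilon\leq C\leq Q_c+\varepsilon$ on $L_n^2$. Then
\[
\varepsilon\geq\frac{\big|\sum_vc_v\big|}{864\,m}.
\]
\end{theorem}

\begin{proof}
Put $H=C-K$ on $L_n^2$. Then $|H(x,y)|\leq\varepsilon$ whenever $\tau(x)=\tau(y)$. In coordinates centered at $\Delta_i$, every grid rectangle $R\subset\Delta_i$ lies in a rectangle $R'=[-r,r]\times[r-2T,2T-r]$ with $r$ an integer. The corners of $R'$ are on the sides of $\Delta_i$, so $V_C(R')=V_H(R')\leq4\varepsilon$. Since $C$ is a copula and $V_K(R)=0$, we obtain
\begin{equation}
\label{eq:flat}
0\leq V_H(R)\leq4\varepsilon.
\end{equation}

For integers $s\in[0,T]$, we define
\[
U_1(s)=H(2T+s,y_1),\qquad U_2(s)=H(2T+s,y_2),\qquad\text{where } y_1=4T,\ y_2=2T.
\]
Suppose that, for two integers $s$ and $t$, the number $h=\frac12\big(u_i^f(s)-u_i^f(t)\big)$ is the same for all $f\in\F_i$. We claim that
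\begin{equation}
\label{eq:read}
|U_i(s)-U_i(t)-h|\leq6\varepsilon.
\end{equation}
We may assume $t\leq s$. The rectangle $[2T+t,2T+s]\times[y_i,y_i+t]$ lies in $\Delta_i$. At its corner $(2T+t,y_i+t)$ we have $|H|\leq\varepsilon$. At its corner $(2T+s,y_i+t)$ we have $P_c=Q_c=K+h$, so $|H-h|\leq\varepsilon$. Now \eqref{eq:read} follows from \eqref{eq:flat}.

Let $[t_e-1,t_e]$ be the joint step in the block of the edge $e$, and put $w_i(e)=U_i(t_e)-U_i(t_e-1)$. The strip $[2T+t_e-1,2T+t_e]\times[2T,4T]$ crosses only the common side, at a place where the density is zero. Its $K$-volume therefore vanishes, and its $C$-volume is
\begin{equation}
\label{eq:strip}
w_1(e)-w_2(e)\geq0.
\end{equation}

Take $v\in N_i$, and list its edges $e_1,\ldots,e_{36}$ in their order along the leg. Then
\[
\sum_{e\ni v}w_i(e)=\sum_{j=1}^{35}\big(U_i(t_{e_j})-U_i(t_{e_{j+1}}-1)\big)+\big(U_i(t_{e_{36}})-U_i(t_{e_1}-1)\big).
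\]
We have $\alpha_i(t_{e_j})=\alpha_i(t_{e_{j+1}}-1)$, so \eqref{eq:read} applies to the first $35$ differences with $h=0$. The point $\alpha_i(t_{e_{36}})$ is the tip of the leg and $\alpha_i(t_{e_1}-1)$ is the root, so \eqref{eq:read} applies to the last difference with $h=c_v/2$. Hence $\sum_{e\ni v}w_i(e)$ is within $216\varepsilon$ of $c_v/2$. Summing \eqref{eq:strip} over all edges, we get
\[
0\leq\sum_{e}w_1(e)-\sum_ew_2(e)\leq\frac12\sum_vc_v+432\,m\varepsilon.
\]

The half-turn $(x,y)\mapsto(6T-x,6T-y)$ preserves $\tau$ and interchanges $\Delta_1$ and $\Delta_2$. The same argument for the rotated rectangles and strips has the roles of $N_1$ and $N_2$ interchanged, and gives $0\leq-\frac12\sum_vc_v+432\,m\varepsilon$. The two inequalities prove the theorem.
\end{proof}

\section{The strength of axioms of finite order}
\label{sec:finite}

We are ready to determine what axioms of finite order can achieve. We begin with the discrete counterexamples. Then we prove a positive result in all dimensions and compare the two.

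\subsection{Locally coherent dual pairs that do not avoid sure loss}

\begin{theorem}
\label{thm:ASM}
For every sufficiently large $n$ there is a dual pair $(P,Q)$ of $n\times n$ ASM with the following properties.
\begin{enumerate}
\item[(a)] On every subgrid $X\times Y\subset L_n^2$ with $|X|,|Y|\leq n/200000$, it agrees with a coherent dual pair of $n\times n$ ASM.
\item[(b)] Every discrete copula on $L_n^2$ violates one of the bounds by at least $1/432$ at some point. In particular, $(P,Q)$ does not avoid sure loss.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m$ be the largest even integer with $6T=30888\,m\leq n$. For large $n$, we have $m/4\geq n/200000$. We take $c_v=2$ for all $v\in N_1$ and apply Theorems~\ref{thm:dual} and~\ref{thm:loss}.
\end{proof}

The linear size of the subgrids in (a) is of the best possible order, since a discrete imprecise copula that is coherent on $\{1,\ldots,n-1\}^2$ is coherent. Note also that no tightening of the bounds based on the subgrids in (a) can make progress without discarding a copula that respects the bounds on the subgrid: on each of them, all the bounds are already attained.

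\subsection{Sure loss is visible on few points}

If $\lambda(P,Q)>\varepsilon$ for Lipschitz bounds on $[0,1]^d$, then the sure loss can be seen on a regular grid with about $\varepsilon^{-d}$ points. The next result shows that about $\varepsilon^{-1}$ points suffice, up to logarithms, and it requires no regularity of the bounds. We use the following theorem of Nikolov \cite{Nikolov}. For $d\geq2$ there is a constant $a_d$ such that any set of at most $N$ points in $\mathbb{R}^d$, $N\geq2$, can be colored by $\pm1$ so that the sum of the colors in every axis-parallel box has absolute value at most $a_d(\log N)^{d-1/2}$. The same holds for lists with repetitions, since equal points can first be paired off with opposite colors.

\begin{proposition}
\label{prop:helly}
For each $d\geq2$ there is a constant $\Gamma_d$ with the following property. Let $k\geq2$, and consider any family of constraints of the form $C(z)\leq b$ or $C(z)\geq b$, with $z\in[0,1]^d$ and $b\in\mathbb{R}$. Suppose that every subfamily of at most $k$ constraints is satisfied by some $d$-variate copula. Then there is a copula that satisfies all the constraints up to an error of $\Gamma_d(\log k)^{d-1/2}/k$.
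\end{proposition}

\begin{proof}
By compactness, we may assume that the family is finite. We write the constraints as $g_j(C)\leq0$, where $g_j(C)=\sigma_j(C(z_j)-b_j)$ and $\sigma_j=\pm1$. Let the copula $C_0$ attain $\eta=\min_C\max_jg_j(C)$. By the minimax theorem, there is a probability vector $w$ with $\sum_jw_jg_j(C)\geq\eta$ for every copula $C$. Taking $C=C_0$, we see that $g_j(C_0)=\eta$ on the support of $w$. On this support we thus have $g_j(C)=\eta+\sigma_j(C-C_0)(z_j)$, and therefore
\begin{equation}
\label{eq:dualw}
\sum_jw_j\sigma_j(C-C_0)(z_j)\geq0\qquad\text{for every copula }C.
\end{equation}

For a probability vector $w'$, put $\phi_{w'}(x)=\sum_jw'_j\sigma_j\mathbf{1}[x\leq z_j]$, where the order is coordinate-wise. We look for a vector $w'$, carried by at most $k$ indices from the support of $w$, such that
\begin{equation}
\label{eq:sparse}
\|\phi_w-\phi_{w'}\|_\infty\leq\theta,\qquad\text{where }\theta=O_d\big((\log k)^{d-1/2}/k\big).
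\end{equation}
For $r$ large enough, there is a list of $2^rk$ indices from the support of $w$ whose empirical distribution is within $1/k$ of $w$ in the $\ell^1$ norm. We halve this list $r$ times. Suppose that it currently has length $2l$, and put $B=a_d(\log 2l)^{d-1/2}$. We apply Nikolov's theorem separately to the points $z_j$ with $\sigma_j=1$ and to those with $\sigma_j=-1$. The sum of all colors is at most $2B$ in absolute value, so the color classes become equal in size after recoloring at most $B$ entries. The resulting coloring $\chi$ of the list satisfies $|\sum\chi_j\sigma_j\mathbf{1}[x\leq z_j]|\leq4B$ for every $x$. If we keep one color class, the function $\phi$ of the empirical distribution changes by at most $2B/l$. Summing over $l=k,2k,4k,\ldots$ gives \eqref{eq:sparse}.

If $\mu_C$ is the probability measure of a copula $C$, then $\sum_jw_j\sigma_jC(z_j)=\int\phi_w\,d\mu_C$, and likewise for $w'$. So \eqref{eq:dualw} and \eqref{eq:sparse} imply $\sum_jw'_jg_j(C)\geq\eta-2\theta$ for every copula $C$. By assumption, some copula makes the left-hand side nonpositive. Hence $\eta\leq2\theta$, and $C_0$ is the required copula.
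\end{proof}

\subsection{The order of the remaining gap}

\begin{theorem}
\label{thm:rate}
There is an absolute constant $\gamma>0$ such that the following hold for all $d\geq2$ and $k\geq2$.
\begin{enumerate}
\item[(a)] Every $k$-coherent pair on $[0,1]^d$ satisfies $\lambda\leq\delta\leq d/k$.
\item[(b)] Every $k$-point coherent pair on $[0,1]^d$ satisfies $\lambda\leq\delta\leq\Gamma_d(\log k)^{d-1/2}/k$.
\item[(c)] There is a $k$-coherent pair on $[0,1]^d$ with $\delta\geq\lambda\geq\gamma/k$. For $d=2$, it can be chosen to be a piecewise linear dual pair.
\end{enumerate}
Thus, for fixed $d$, the worst values of $\lambda$ and $\delta$ are of exact order $1/k$ for $k$-coherent pairs, and of that order up to a factor $(\log k)^{d-1/2}$ for $k$-point coherent pairs.
\end{theorem}

\begin{proof}
(a) The pair is coherent on any two points, so $P$ and $Q$ are $1$-Lipschitz. Let $X=\{(2j-1)/(2k);\ j=1,\ldots,k\}$, and let $(P',Q')$ be a coherent pair that agrees with $(P,Q)$ on $X^d$. Every point is within $\ell^1$ distance $d/(2k)$ of $X^d$, so the two pairs differ by at most $d/k$.

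(b) Put $\varepsilon=\Gamma_d(\log k)^{d-1/2}/k$ and fix a point $z_0$. Consider the constraints $C(z)\geq P(z)$ and $C(z)\leq Q(z)$ for all $z$, together with $C(z_0)\leq P(z_0)$. Any $k$ of them involve a set $S$ of at most $k$ points, on which $(P,Q)$ agrees with a coherent pair $(P',Q')$. By compactness, some copula between $P'$ and $Q'$ equals $P'$ at $z_0$, and it satisfies these $k$ constraints. Proposition~\ref{prop:helly} now gives a copula $C$ with $P-\varepsilon\leq C\leq Q+\varepsilon$ and $C(z_0)\leq P(z_0)+\varepsilon$. In the same way, we get a copula within these relaxed bounds with $C(z_0)\geq Q(z_0)-\varepsilon$. The envelopes of all these copulas, as $z_0$ varies, form a coherent pair within $\varepsilon$ of $(P,Q)$.

(c) Let $m_0\geq8$ be an even integer such that Lemma~\ref{lem:graph} holds for all $m\geq m_0$. Take $m=\max\{4k,m_0\}$, $n=30888\,m$, and $c_v=2$ for all $v\in N_1$. Let $(P,Q)$ be the pair $(P_c,Q_c)$ rescaled to the unit square. By Lemma~\ref{lem:local} and Theorem~\ref{thm:dual}, it is a piecewise linear $k$-coherent dual pair. By Theorem~\ref{thm:loss}, $\lambda(P,Q)\geq1/(432n)\geq\gamma/k$ for a suitable absolute constant $\gamma$.

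For $d>2$, we multiply both bounds by $x_3\cdots x_d$. This operation maps bivariate copulas to $d$-variate copulas, so it preserves $k$-coherence. It does not decrease $\lambda$, as we see by setting $x_3=\cdots=x_d=1$.
\end{proof}

Sure loss is not exceptional among the pairs that satisfy the axioms of a given order.

\begin{corollary}
For each $k\geq2$, the pairs that do not avoid sure loss form an open and dense subset of the $k$-coherent pairs on $[0,1]^2$, with respect to the uniform distance.
\end{corollary}

\begin{proof}
The set is open because $\lambda$ is continuous. Given a $k$-coherent pair, rescale it to $[0,1-t]^2$, place a rescaled copy of the pair from Theorem~\ref{thm:rate}(c) on $[1-t,1]^2$, and form the ordinal sums of the lower bounds and of the upper bounds. Ordinal sums of coherent pairs are coherent, so the new pair is $k$-coherent. It converges uniformly to the given pair as $t\to0$. A copula between its bounds would satisfy $C(1-t,1-t)=1-t$. It would then be an ordinal sum whose second summand lies between the bounds from Theorem~\ref{thm:rate}(c), which is impossible.
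\end{proof}

\section{First-order axioms}
\label{sec:FO}

Axioms of finite order use only universal quantifiers. Some natural conditions, such as self-duality, also assert that suitable points exist, and local coherence says nothing about them. In this section, we show that such conditions do not help either.

A \textit{first-order axiom} is a finite sentence built from real variables, real constants, $+$, $\cdot$, $=$, $\leq$, the function symbols $P$ and $Q$, and the predicate $x\in I$, by means of logical connectives and quantifiers over $\mathbb{R}$. We extend $P$ and $Q$ by zero outside $I^2$. A finite list of such axioms is again a first-order axiom. The language can express (IC1), (IC2), any fixed number of iterations of the defect transformations, and conditions on suprema, limits and partial derivatives.

We use two classical results. The first is cylindrical algebraic decomposition \cite{BPR,Collins}. Given $s\geq2$ real polynomials of bounded degree in a fixed number $q$ of variables, there are partitions of $\mathbb{R}^1,\ldots,\mathbb{R}^q$ into $s^{O(1)}$ cells such that every polynomial has constant sign on each cell of $\mathbb{R}^q$, and each cell of $\mathbb{R}^j$ projects onto a cell of $\mathbb{R}^{j-1}$. The second concerns Boolean circuits with NOT gates and with AND and OR gates of unbounded fan-in. For each fixed depth there is $\beta>0$ such that, for all large $l$, every circuit of that depth computing the parity of $l$ bits has at least $2^{l^\beta}$ gates \cite{Hastad} (see also \cite{FSS}).

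\begin{theorem}
\label{thm:FO}
Let $\Phi$ be a first-order axiom and let $k\geq2$.
\begin{enumerate}
\item[(a)] Suppose that $\Phi$ holds for all coherent dual pairs of ASM. Then, for every sufficiently large $n$, it holds for some $k$-coherent dual pair of $n\times n$ ASM that does not avoid sure loss.
\item[(b)] Suppose that $\Phi$ holds for all coherent piecewise linear dual pairs on $[0,1]^2$. Then it holds for some $k$-coherent piecewise linear dual pair that does not avoid sure loss.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n$ be large, and let $m$ be the largest even integer with $30888\,m\leq n$. We consider the pairs $(P_c,Q_c)$, restricted to $L_n^2$ in case (a) and rescaled to the unit square in case (b). We regard $c$ as a string of $m$ bits. For $m\geq4k$, all these pairs are $k$-coherent dual pairs by Theorem~\ref{thm:dual}. They are coherent if $c$ is balanced, and otherwise they do not avoid sure loss, by Theorem~\ref{thm:loss}. It therefore suffices to derive a contradiction, for large $n$, from the assumption that $\Phi$ holds exactly for the balanced $c$.

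After introducing auxiliary variables, we can write $\Phi$ with all its quantifiers in front, over variables $t_1,\ldots,t_q$ in this order, so that each atomic formula is a polynomial equation or inequality in these variables or is of one of the forms
\[
t_i\in I,\qquad P(t_i,t_j)=t_r,\qquad Q(t_i,t_j)=t_r.
\]
By Lemma~\ref{lem:local}, on each of the $4n^2$ grid triangles (rescaled in case (b)), each of $P_c$ and $Q_c$ is one of at most four affine functions, selected by at most two bits of $c$. We collect the following polynomials: those that occur in $\Phi$, the equations of the sides of the grid triangles in each pair of variables $(t_i,t_j)$, and the differences $t_r-A(t_i,t_j)$ for all the affine functions $A$ just mentioned. This gives $O(n^2)$ polynomials of bounded degree, which do not depend on $c$. We take a cylindrical decomposition for them. It has $n^{O(1)}$ cells, where the exponent depends only on $\Phi$.

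Fix a cell of $\mathbb{R}^q$. The signs of the polynomials decide whether $t_i\in I$ and which grid triangles contain $(t_i,t_j)$. So, for a given $c$, every atomic formula has a constant truth value on the cell, and this value depends on at most two bits of $c$. The truth value of the quantifier-free part of $\Phi$ on the cell is thus computed from $c$ by a circuit of bounded size.

We now treat the quantifiers, starting with the innermost one. Suppose that the formula following the quantifier over $t_j$ has a constant truth value on each cell of $\mathbb{R}^j$. The quantified formula then has a constant truth value on each cell of $\mathbb{R}^{j-1}$. This value is the OR, for $\exists$, or the AND, for $\forall$, of the values on the cells that project onto it. After $q$ steps, we have a circuit of bounded depth and size $m^{O(1)}$ that decides whether exactly half of $m$ bits are equal to $1$.

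Put $l=m/2$. To test whether exactly $j$ of $l$ given bits equal $1$, we append $l-j$ ones and $j$ zeros and apply this circuit. The OR of these tests over all odd $j\leq l$ computes parity in bounded depth and size $l^{O(1)}$. For large $l$, this contradicts the lower bound for parity.
\end{proof}

Since a $k$-coherent pair satisfies all sound axioms of order at most $k$, the two classes of axioms can be combined.

\begin{corollary}
\label{cor:final}
Consider any finite list of axioms for pairs of functions on $[0,1]^2$, each of which is either of finite order or first-order. If the envelopes of every nonempty set of copulas satisfy the list, then so does some self-dual imprecise copula that contains no copula. In particular, no such list characterizes coherence or avoidance of sure loss.
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

We have shown that the known counterexamples to the definition of an imprecise copula do not result from an unfortunate choice of inequalities. Every finite list of sound axioms, of finite order or first-order, admits a dual pair that does not avoid sure loss, and the obstruction is already present for Alternating Sign Matrices. The unbounded number of rectangles in the criteria of \cite{FinalS} is therefore unavoidable. Finite axioms do control the size of the failure: the best guarantee obtainable from $k\times k$ subgrids is of exact order $1/k$, and conditions on $k$ points give the same guarantee up to a logarithmic factor in every fixed dimension.

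\smallskip
Several questions remain open. We do not know whether a logarithmic factor is needed in Theorem~\ref{thm:rate}(b). Any improvement of the discrepancy bound for boxes would improve our estimate, but the two problems need not be equivalent. It would also be interesting to find the largest proportion of rows and columns for which Theorem~\ref{thm:ASM}(a) can hold for a dual pair that does not avoid sure loss. Finally, the bounds of the dual pairs of ASM in \cite[Sects. 4 and 5]{KP} differ by at most $1$ at every grid point, while ours differ by a larger, though bounded, amount. Do axioms of some fixed order suffice for dual pairs of ASM with $Q-P\leq1$?

\end{document}
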